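# Stochastic Newton Methods with Optimal Local Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study methods that minimize a $\mu$-strongly convex average of $n$ functions with $H$-Lipschitz Hessians by evaluating one component at a time. Kovalev, Mishchenko and Richtárik proved a linear rate for two such methods within distance $\mu/H$ of the solution. We show that the best possible local behavior is that of Newton's method with $H$ replaced by $H/N$, where $N=\sqrt n$ in general and $N=n$ for convex components. For $\rho\le cN$, reducing the distance from $\rho\mu/H$ to a small $\varepsilon\mu/H$ takes $\log_2\frac{\ln(N/\varepsilon)}{\ln(N/\rho)}$ passes over the data. This count is exact up to an additive constant, except for convex components with $\rho=n^{1-o(1)}$, where it is exact up to a constant factor. The lower bounds hold for all randomized algorithms. In the classical neighborhood, the optimal count is attained by a parameter-free method with one sample per iteration. We also prove that the original stochastic Newton method with minibatch size $\tau$, without any change, converges from a distance of order $(n/\tau)^{1/9}\mu/H$.

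## 1 Introduction

Training a model on $n$ examples usually leads to the problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$
Here $f$ is $\mu$-strongly convex with minimizer $x^\star$, and each $f_i$ has an $H$-Lipschitz Hessian. We count work in *passes*, a pass being $n$ component evaluations. The initial distance to $x^\star$ is at most $\rho\mu/H$, and the target distance is $\varepsilon\mu/H$.

Variance-reduced first-order methods solve (1) at a linear rate that depends on the condition number. They benefit from large $n$, which permits long steps [3] and improves the contraction per pass [6]. The latter effect is also known for a linearly convergent variance-reduced Newton method [4].

Second-order information removes the condition number altogether. Kovalev, Mishchenko and Richtárik [7] showed this for their Stochastic Newton (SN) and Stochastic Cubic Newton (SCN) methods, which work with one sample per iteration. Their theorems require $\rho\le1$ and give $O(\ln(1/\varepsilon))$ passes. The cyclic method NIM of Rodomanov and Kropotov [9] needs $\log_2\ln(1/\varepsilon)+O(1)$ passes in a neighborhood of the same order, as does Newton's method. A relaxed version of SN converges globally under a star-convexity assumption [13]. None of these local guarantees improves as $n$ grows.

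*We show that both the neighborhood and the superlinear rate improve with $n$, and we determine by how much.* Let $N=n$ if all $f_i$ are convex and $N=\sqrt n$ otherwise, and put
$$\Lambda:=\log_2\frac{\ln(N/\varepsilon)}{\ln(N/\rho)}.$$

| Method | Admissible $\rho$ | Passes |
|---|---|---|
| SN, SCN [7] | $1$ | $O(\ln(1/\varepsilon))$ |
| Newton, NIM [9] | $O(1)$ | $\log_2\ln(1/\varepsilon)+O(1)$ |
| SN (Theorem 1) | $c(n/\tau)^{1/9}$ | $O(\rho^3\ln(\rho/\varepsilon))$ for $\rho\ge 1$ |
| Algorithm 1 (Theorem 2) | $1/8$ | $\Lambda+O(1)$, with no parameters |
| Algorithm 2 (Theorem 3) | $cN$ | $O(1+\Lambda)$, and $\Lambda+O(1)$ if $\rho\le n^{0.99}$ |
| Lower bound (Theorem 4) | $cN$ | $\Omega(1+\Lambda)$, and $\Lambda-O(1)$ if $\rho\le n^{0.99}$ |

For example, a constant number of passes takes us from $\rho=N^{0.99}$ to $\varepsilon=n^{-100}$. The earlier local bounds give $\log_2\ln n$ passes for this accuracy, even from $\rho=1$.

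The closest recent works concern global complexity for convex $f$. To reach objective accuracy $\epsilon$, Tsedenov and Kovalev [11] use $O(n\log n+n^{6/7}\epsilon^{-2/7})$ evaluations. For convex components, Zhang, Chen, Li and Zhang [14] use $\tilde O(n+n^{5/7}\epsilon^{-2/7})$. The scales $\sqrt n$ and $n$ are implicit in these bounds, since for $\rho\le N$ a restart of the relevant method costs a polylogarithmic number of passes. For polynomially small $\varepsilon$, this bound on one restart already exceeds our total of $O(\ln\ln n)$ passes.

The lower bounds in [11, 14] apply to restricted classes of algorithms and reduce to $\Omega(n)$ in the local range. The finite-sum bound in [1] also restricts the algorithm, and the $\log\log(1/\varepsilon)$ bound in [2] concerns a single function.

### 1.1 Basic definitions and notation

Norms are Euclidean or spectral, $\|x\|_P^2:=\langle Px,x\rangle$, and $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

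**Definition 1 (Settings).** We always assume $\nabla^2f(x)\succeq\mu I$ and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le H\|x-y\|$ for all $i,x,y$. In *Setting I*, every $f_i$ is also convex, and $N=n$. In *Setting II*, nothing more is assumed, and $N=\sqrt n$.

Setting I covers the assumptions of Theorem 1 in [7]. Setting II is that of Theorem 2 in [7].

**Definition 2 (Local complexity).** A query $(i,x)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$. Let $T(\rho,\varepsilon)$ be the least number of queries with which a randomized algorithm, given $x^0\in\mathbb B(x^\star,\rho\mu/H)$, outputs a point of $\mathbb B(x^\star,\varepsilon\mu/H)$ with probability at least $3/4$. This must hold for every problem in the setting, in every dimension.

The Taylor residual of the $i$th gradient is
$$r_i(x;w):=\nabla f_i(x)-\nabla f_i(w)-\nabla^2f_i(w)(x-w).$$
By [8, Lemma 1], $\|r_i(x;w)\|\le\frac H2\|x-w\|^2$, and the second-order Taylor polynomial of $f_i$ at $w$ has error at most $\frac H6\|x-w\|^3$.

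Replacing $f_i(x)$ by $\frac{H^2}{\mu^3}f_i(\frac\mu Hx)$ makes $\mu=H=1$. We use these units in Section 3 and in all proofs.

## 2 Stochastic Newton method

SN keeps a table of points $w_1^k,\dots,w_n^k$ and computes
$$A^k=\frac1n\sum_i\nabla^2f_i(w_i^k),\qquad x^{k+1}=(A^k)^{-1}\frac1n\sum_i\big[\nabla^2f_i(w_i^k)w_i^k-\nabla f_i(w_i^k)\big].\tag{2}$$
It then overwrites a uniformly random set of $\tau$ entries with $x^{k+1}$. Following [7], we write $\mathcal W^k:=\frac1n\sum_i\|w_i^k-x^\star\|^2$.

### 2.1 A larger neighborhood for the original method

SN has no stepsize, and for $\tau=n$ it is Newton's method, which can diverge. Small minibatches turn out to stabilize it.

**Theorem 1.** Let every $f_i$ be $\mu$-strongly convex, and let $\|w_i^0-x^\star\|\le\rho\mu/H$ for all $i$, where $\rho\ge1$. Let $q\in(0,1)$ and suppose that $n/\tau\ge729\rho^9q^{-3/2}$. Then there is an event $\mathcal E$ of probability at least $1-q$ on which SN converges to $x^\star$, and
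$$\mathbb E[\mathcal W^k\mathbf 1_{\mathcal E}]\le8\rho^6\frac{\mu^2}{H^2}\Big(1-\frac{\sqrt q\,\tau}{12\rho^3n}\Big)^k.$$

Thus any fixed initial distance is admissible once $n/\tau$ is large. This resembles the big data condition of [3], but it involves no upper bound on the Hessians. We do not claim that the exponent $9$ is sharp.

### 2.2 New method

In SN, a fresh residual enters the model with weight $1/n$, so $t$ samples repair only about a fraction $t/n$ of the model error. We give each of them weight $1/t$ instead, so that together they estimate the whole error.

> **Algorithm 1: Reweighted Stochastic Newton**
>
> Choose $w_1^0,\dots,w_n^0$ and query each $f_i$ at $w_i^0$. For passes $k=0,1,\dots$:
>
> 1. Let $A$ and $y$ be the matrix and the point given by (2). Set $x_0=y$ and draw a uniformly random permutation $\pi$.
> 2. For $t=1,\dots,n$, let $i=\pi(t)$, query $f_i$ at $x_{t-1}$, and set
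> $$w_i^{k+1}=x_{t-1},\qquad x_t=\Big(1-\frac1t\Big)x_{t-1}+\frac1t\big(y-A^{-1}r_i(x_{t-1};w_i^k)\big).$$

The method is affine invariant and has no parameters. It uses one query per iteration and one matrix factorization per pass.

### 2.3 Local convergence analysis

Let $\rho_k:=\frac H\mu\max_i\|w_i^k-x^\star\|$, and let $\mathbb E_k$ denote expectation given the table at the start of pass $k$.

**Theorem 2.** In either setting, let $\rho_0\le1/8$. Then Algorithm 1 always satisfies $\rho_{k+1}\le2\rho_k^2$, and
$$\mathbb E_k[\mathcal W^{k+1}]\le\frac{1+\ln n}{n}\,\rho_k^2\,\mathcal W^k.$$
Moreover, with probability at least $1-q$,
$$2\rho_k\le\Big[2\rho_0\Big(\frac{1+\ln n}{qn}\Big)^{1/4}\Big]^{2^k}\quad\text{for all }k\ge2.$$

The contraction factor in [7] is a constant per pass. Here it is $O(\rho_k^2\ln n/n)$, and for large $n$ the last bound gives $\Lambda+O(1)$ passes.

The same count holds under the hypotheses of [7, Theorem 1], which allow $\rho_0\le1$. Indeed, $\|x^{k+1}-x^\star\|\le\frac H{2\mu}\mathcal W^k$ in that case [7, Lemma 1], so two cyclic sweeps of (2) reduce the radius from $1$ to $1/8$.

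## 3 Stochastic Newton method with damping

To reach the radius $cN$, we regularize the Hessian and shorten the Newton step. In this section $\mu=H=1$.

### 3.1 New method

> **Algorithm 2: One stage of Damped Stochastic Newton**
>
> Input: a ball $K$, an anchor $w\in K$, and parameters $\gamma,\beta,m$.
>
> 1. Query every $f_i$ at $w$. Set $g=\nabla f(w)$, $Q=\nabla^2f(w)$, $P=Q+\gamma I$ and $x_0=w$.
> 2. For $t=0,\dots,m-1$, draw $i$ uniformly and set
> $$v_t=(1-\beta)g+Q(x_t-w)+r_i(x_t;w),\qquad x_{t+1}=\arg\min_{x\in K}\Big[\langle v_t,x\rangle+\tfrac12\|x-x_t\|_P^2\Big].$$

A stage costs $n+m$ queries. For $\beta=0$, $v_t$ is the Taylor-corrected gradient estimator of [5, 15]. The stage is related to the inner solver of [14], and in Setting I we use their variance inequality (Lemma 4 below). The damping $\beta$ produces a negative Bregman term that cancels this variance.

The stages are grouped into rounds. Set $w_0=x^0$ and $D_0=2\rho$. Round $j$ starts from the anchor $w_j$ and uses $K=\mathbb B(w_j,D_j/2)$ throughout. Rounds are run while $D_j>n^{-1/2}$. After that we take ordinary Newton steps.

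**Rounds in Setting II.** Let $L_j=\ln(\sqrt n/D_j)$. Run one stage with $\gamma=n/L_j^2$, $\beta=0$ and $m=1+\lceil9n/L_j\rceil$. Set $w_{j+1}=x_m$ and $D_{j+1}=L_j^2D_j^2/\sqrt n$.

**Rounds in Setting I.** Let $M_j=n/D_j$. A *$\kappa$-stage* uses $\gamma=32\sqrt\kappa D_j$, $\beta=1/(16\sqrt\kappa)$ and $m=n$. It then moves the anchor to a uniformly random point among $x_0,\dots,x_{n-1}$.

- Round $0$ first moves the anchor to the point $x_1$ of a stage with $(\gamma,\beta,m)=(D_0,0,1)$. It then runs $\kappa$-stages with $\kappa=n,n^{1/2},n^{1/4},\dots$, up to and including the first $\kappa\le M_0$.
- Round $j\ge1$ is a single $M_j$-stage.

In both cases $w_{j+1}$ is the final anchor, and $D_{j+1}=D_jM_j^{-1/8}$. Repeated square roots of this kind also drive the first-order method of [10].

### 3.2 Local convergence analysis

The next two theorems concern the range
$$n\ge C,\qquad 0<\rho\le cN,\qquad 0<\varepsilon\le\tfrac12\min\{\rho,1\}.\tag{3}$$
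In Setting I we also put $\alpha:=\min\{1,\ln(n/\rho)/\ln n\}$. Note that $\log_2(1/\alpha)\le\Lambda$, and that $\alpha\ge0.01$ when $\rho\le n^{0.99}$.

**Theorem 3.** Assume (3). With probability at least $3/4$, the method above reaches distance $\varepsilon$ within

- $\Lambda+C\log_2(2/\alpha)$ passes in Setting I;
- $\Lambda+C$ passes in Setting II.

Unlike Algorithm 1, this method needs $\mu$, $H$ and $\rho$, and it makes a full pass at each anchor. We have not optimized the constants.

## 4 Lower bounds

**Theorem 4.** Assume (3). In Setting II, $T(\rho,\varepsilon)\ge n(\Lambda-3)$. In Setting I, even if every $f_i$ is $\mu$-strongly convex,
$$T(\rho,\varepsilon)\ge n\max\Big\{\Lambda-3-\log_2\frac2\alpha,\ \frac{1+\Lambda}{16}\Big\}.$$
In both settings, $T(\rho,\varepsilon)\ge n/4$.

Theorems 3 and 4 together give our main result.

**Corollary 1 (Local complexity).** Under (3), $T(\rho,\varepsilon)=\Theta(n(1+\Lambda))$ in both settings. In Setting II, and in Setting I with $\rho\le n^{0.99}$,
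$$T(\rho,\varepsilon)=n\log_2\frac{\ln(N/\varepsilon)}{\ln(N/\rho)}+O(n).$$

In particular, a bounded number of passes gives polynomially small error if and only if $\rho\le N^{1-\Omega(1)}$. We leave open the leading constant in Setting I for $\rho=n^{1-o(1)}$.

# Supplementary Material

Throughout, $\mu=H=1$. In Appendices A–C we translate so that $x^\star=0$.

For a table $(w_i)$, let $\xi_i:=r_i(0;w_i)$ and $\bar\xi:=\frac1n\sum_i\xi_i$. Since $\nabla f(0)=0$,
$$\text{the point in (2) equals }A^{-1}\bar\xi,\qquad\text{and}\qquad\|\xi_i\|\le\tfrac12\|w_i\|^2.\tag{4}$$

## A Proofs for the original method

We use the Lyapunov function
$$\Psi^k:=f(x^{k+1})-f(0)+\tfrac14U^k,\qquad U^k:=\frac1n\sum_i\|x^{k+1}-w_i^k\|^2,$$
which is determined by the table at step $k$. Write $p=\tau/n$. All matrices $A^k$ satisfy $A^k\succeq I$.

### A.1 Two lemmas

**Lemma 1.** Let $\delta\ge1$ and $\theta:=p\delta^3\le1/27$. If $x^{k+1}$ and all $w_i^k$ lie in $\mathbb B(0,\delta/2)$, then $\mathbb E_k[\Psi^{k+1}]\le\Psi^k-\frac p8U^k$.

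*Proof.* We drop the index $k$ and mark the next step by $+$. Let $x=x^{k+1}$, $s=x^+-x$, $h_i=x-w_i$, $g=\nabla f(x)$ and $\lambda=\|g\|_{A^{-1}}$. Let $S$ be the sampled set.

The gradient of the averaged Taylor model vanishes at $x$. Hence
$$g=\frac1n\sum_ir_i(x;w_i),\qquad A^+s=-z,\quad\text{where }z:=\frac1n\sum_{i\in S}r_i(x;w_i).\tag{5}$$
Since $\|h_i\|\le\delta$, we have $\|r_i(x;w_i)\|\le\delta\|h_i\|/2$. Therefore
$$\mathbb Ez=pg,\qquad\mathbb E\|z\|^2\le\tfrac14p^2\delta^2U,\qquad\|s\|\le\|z\|\le\delta,\qquad\|A^+-A\|\le p\delta.$$
From $As=-z-(A^+-A)s$ we obtain
$$\mathbb Es=-A^{-1}(pg+e),\qquad\|e\|\le p\delta\,\mathbb E\|s\|\le\tfrac12\theta p\sqrt U.$$

*Function value.* We have $\nabla^2f(x)\preceq A^++\delta I$ and $\|s\|_{A^+}\le\|z\|$. Taylor's bound then gives $f(x^+)\le f(x)+\langle g,s\rangle+\frac76\delta\|z\|^2$. Using $\|A^{-1}g\|\le\lambda$,
$$\mathbb Ef(x^+)\le f(x)-p\lambda^2+\tfrac12\theta p\lambda\sqrt U+\tfrac13\theta pU.$$

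*Spread of the table.* Expanding the squares,
$$U^+=\frac1n\sum_{i\notin S}\|h_i\|^2+2\Big\langle s,\frac1n\sum_ih_i\Big\rangle-2\Big\langle s,\frac1n\sum_{i\in S}h_i\Big\rangle+\|s\|^2.$$
The expectations of the four terms are at most $(1-p)U$, $2p\lambda\sqrt U+\theta pU$, $p^2\delta U$ and $p^2\delta^2U/4$. The third bound uses Cauchy–Schwarz and $\mathbb E\|\frac1n\sum_{i\in S}h_i\|^2\le p^2U$. So
$$\mathbb EU^+\le(1-p+3\theta p)U+2p\lambda\sqrt U.$$

Combining the two estimates and maximizing over $\lambda$,
$$\frac{\mathbb E\Psi^+-\Psi}{p}\le-\lambda^2+\frac{1+\theta}2\lambda\sqrt U-\Big(\frac14-\frac{13\theta}{12}\Big)U\le\Big(\frac{(1+\theta)^2}{16}-\frac14+\frac{13\theta}{12}\Big)U\le-\frac U8.\qquad\square$$

**Lemma 2.** We have $\Psi^0\le\rho^6$, $\ \mathcal W^k\le8\Psi^k$ and $U^k\ge2\min\{\Psi^k,\sqrt{\Psi^k}\}$.

*Proof.* By (4), $\|x^1\|\le\|x^1\|_{A^0}\le\rho^2/2$. Also $\nabla^2f(0)\preceq A^0+\rho I$. Thus
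$$\Psi^0\le\tfrac18(1+\rho)\rho^4+\tfrac1{48}\rho^6+\tfrac14(\rho+\rho^2/2)^2\le\rho^6.$$
Next, $\mathcal W^k\le2U^k+2\|x^{k+1}\|^2\le8\Psi^k$ by strong convexity.

Finally, (5) gives $\|\nabla f(x^{k+1})\|\le U^k/2$. Hence $\Psi^k\le(U^k)^2/8+U^k/4\le\max\{U^k/2,(U^k)^2/4\}$. $\square$

### A.2 Proof of Theorem 1

Take $\delta=3\rho^3/\sqrt q$, so that $p\delta^3\le1/27$. Let $\nu$ be the first $k$ with $\Psi^k>\delta^2/8$, and let $\mathcal E=\{\nu=\infty\}$.

For $k<\nu$, strong convexity places $x^1,\dots,x^{k+1}$ in $\mathbb B(0,\delta/2)$. The initial table lies there too, so Lemma 1 applies. Hence $\Psi^{\min\{k,\nu\}}$ is a nonnegative supermartingale, and its maximal inequality gives $\mathbb P(\nu<\infty)\le8\rho^6/\delta^2\le q$.

For $k<\nu$, Lemma 2 also gives $U^k\ge2\Psi^k/\delta$. Therefore
$$\mathbb E[\Psi^k\mathbf 1_{\{\nu>k\}}]\le\Big(1-\frac p{4\delta}\Big)^k\rho^6.$$
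Since $\mathcal W^k\le8\Psi^k$, the stated bound follows. The bound is summable in $k$, so $\Psi^k\to0$ almost surely on $\mathcal E$. $\square$

## B Proofs for Algorithm 1

### B.1 A lemma on one pass

Consider a pass that starts from a table with $R:=\max_i\|w_i\|\le1/8$. Define
$$Z_0:=\|\bar\xi\|,\qquad Z_t:=\Big\|\bar\xi-\frac1t\sum_{s=1}^t\xi_{\pi(s)}\Big\|\quad(1\le t<n).$$
By (4), $Z_t\le R^2$ for all $t$.

**Lemma 3.** For every permutation, $\max_{t<n}\|x_t\|\le\frac32\max_{t<n}Z_t$ and $\sum_{t<n}\|x_t\|^2\le3\sum_{t<n}Z_t^2$.

*Proof.* We have $A\succeq\nabla^2f(0)-RI\succeq\frac78I$, so $\|x_0\|\le\frac87Z_0$ by (4). Unrolling the update gives, for $t\ge1$,
$$Ax_t=\bar\xi-\frac1t\sum_{s=1}^tr_{\pi(s)}(x_{s-1};w_{\pi(s)}).$$
Moreover,
$$\|r_i(x;w_i)-\xi_i\|=\|\nabla f_i(x)-\nabla f_i(0)-\nabla^2f_i(w_i)x\|\le(R+\|x\|/2)\|x\|.$$
As long as the earlier iterates have norm at most $1/32$, it follows that
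$$\|x_t\|\le\frac87Z_t+\frac1{6t}\sum_{s=0}^{t-1}\|x_s\|.\tag{6}$$
Since $\frac87+\frac14\le\frac32$, induction gives $\|x_t\|\le\frac32\max_sZ_s\le\frac32R^2\le\frac1{32}$. In particular, (6) holds throughout the pass.

By Hardy's inequality, the running averages of a sequence have at most twice its $\ell_2$ norm. So (6) implies
$$\Big(\sum_{t<n}\|x_t\|^2\Big)^{1/2}\le\frac87\Big(\sum_{t<n}Z_t^2\Big)^{1/2}+\frac13\Big(\sum_{t<n}\|x_t\|^2\Big)^{1/2}.$$
The second claim follows because $(12/7)^2\le3$. $\square$

### B.2 Proof of Theorem 2

The new table consists of $x_0,\dots,x_{n-1}$, so Lemma 3 gives $\rho_{k+1}\le2\rho_k^2$.

Let $V=\frac1n\sum_i\|\xi_i-\bar\xi\|^2$. Sampling without replacement gives $\mathbb E_kZ_t^2\le V/t$ for $t\ge1$. Also $Z_0^2+V=\frac1n\sum_i\|\xi_i\|^2\le\rho_k^2\mathcal W^k/4$. By Lemma 3,
$$\mathbb E_k\mathcal W^{k+1}\le\frac3n\big(Z_0^2+(1+\ln n)V\big)\le\frac{1+\ln n}n\rho_k^2\mathcal W^k.$$

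For the last claim, consider pass $k=1$ and let $Y_t=\frac1t\sum_{s\le t}\|w^1_{\pi(s)}\|^2$. By (4), every $Z_t$ is at most $\max_sY_s$, so $2\rho_2\le3\max_sY_s$.

By exchangeability, $Y_n,Y_{n-1},\dots,Y_1$ is, given the table, a nonnegative martingale with mean $\mathcal W^1$. Doob's inequality shows that, with probability at least $1-q$,
$$2\rho_2\le\frac{3\,\mathbb E\mathcal W^1}{q}\le\frac{1+\ln n}{qn}(2\rho_0)^4.$$
It remains to iterate $2\rho_{k+1}\le(2\rho_k)^2$. $\square$

## C Proofs for Algorithm 2

Let $B_\phi(x,w):=\phi(x)-\phi(w)-\langle\nabla\phi(w),x-w\rangle$. We measure progress by
$$\mathcal G(x):=\langle\nabla f(x),x-x^\star\rangle,$$
which bounds both $\|x\|^2$ and $f(x)-f(0)$ from above.

### C.1 Four lemmas

The first lemma is due to Zhang, Chen, Li and Zhang [14, Lemma 5.1]. We include a proof for completeness.

**Lemma 4.** If $f_i$ is convex, then $\|r_i(x;w)\|^2\le4\|x-w\|B_{f_i}(x,w)$.

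*Proof.* The function $z\mapsto f_i(x+z)-f_i(w+z)$ has Hessian of norm at most $\|x-w\|$. Expand this function and $\nabla f_i(w+z)$ to first order in $z$. This gives
$$0\le B_{f_i}(x+z,w+z)\le B_{f_i}(x,w)+\langle r_i(x;w),z\rangle+\|x-w\|\|z\|^2.$$
Minimize over $z$. $\square$

In Lemmas 5–7, the ball $K$ has diameter $D$ and contains $x^\star$, and $\gamma\ge D$.

**Lemma 5.** For $x\in K$,
$$\|\nabla f(x)\|_{P^{-1}}^2\le\mathcal G(x)\le\|x\|_P^2\le\mathcal G(x)+2\gamma\|x\|^2.\tag{7}$$
If $\beta=0$, then
$$\mathbb E_t\|x_{t+1}\|_P^2\le\|x_t\|_P^2-\mathcal G(x_t)+\frac{\|x_t-w\|^4}{4\gamma}.\tag{8}$$
In Setting I, if $\beta=2D/\gamma\le1/6$, then
$$\mathbb E_t\|x_{t+1}\|_P^2\le\|x_t\|_P^2-\frac12\mathcal G(x_t)+\frac{7D}\gamma\mathcal G(w).\tag{9}$$

*Proof.* Write $\nabla f(x)=\bar Qx$ with $\bar Q=\int_0^1\nabla^2f(sx)\,ds$. The segment from $0$ to $x$ lies in $K$, so $\|\bar Q-Q\|\le D$. Hence $I\preceq\bar Q\preceq P\preceq\bar Q+2\gamma I$, which gives (7).

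Let $x=x_t$. Then $\mathbb E_tv_t=\nabla f(x)-\beta g$, and $x_{t+1}$ is the projection of $x-P^{-1}v_t$ onto $K$ in the $P$-norm. Since $0\in K$ and $P\succeq\gamma I$,
$$\mathbb E_t\|x_{t+1}\|_P^2\le\|x\|_P^2-2\mathcal G(x)+2\beta\langle g,x\rangle+\|\nabla f(x)-\beta g\|_{P^{-1}}^2+\frac1{\gamma n}\sum_i\|r_i(x;w)\|^2.$$
For $\beta=0$, this and (7) give (8).

For (9), we bound the last three terms using the definition of $B_f$, inequality (7) and Lemma 4, respectively:
$$\begin{aligned}
\langle g,x\rangle&=f(x)-f(w)-B_f(x,w)+\mathcal G(w)\le\mathcal G(x)+\mathcal G(w)-B_f(x,w),\\
\|\nabla f(x)-\beta g\|_{P^{-1}}^2&\le(1+\beta)\mathcal G(x)+\beta(1+\beta)\mathcal G(w),\\
\frac1{\gamma n}\sum_i\|r_i(x;w)\|^2&\le\frac{4D}\gamma B_f(x,w)=2\beta B_f(x,w).
\end{aligned}$$
The Bregman terms cancel. What remains is $\|x\|_P^2-(1-3\beta)\mathcal G(x)+(3\beta+\beta^2)\mathcal G(w)$, which implies (9). $\square$

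**Lemma 6.** If $\beta=0$ and $\gamma\ge1$, then
$$\mathbb E\|x_m\|^2\le2D^2e^{-(m-1)/(3\gamma)}+\frac{3D^4}{4\gamma}.$$

*Proof.* Let $a_t=\mathbb E\|x_t\|_P^2$. Since $x_0=w$, (7) and (8) give $a_1\le2\gamma D^2$. By (7), $\|x\|_P^2\le3\gamma\mathcal G(x)$ on $K$, so
$$a_{t+1}\le\Big(1-\frac1{3\gamma}\Big)a_t+\frac{D^4}{4\gamma}.$$
Unroll this recursion and use $\gamma\|x\|^2\le\|x\|_P^2$. $\square$

**Lemma 7.** In Setting I, let $1\le\kappa\le n^2/1024$, and let the possibly random anchor satisfy $\mathbb E\mathcal G(w)\le256\kappa D^3/n$. Then the anchor $w^+$ returned by a $\kappa$-stage satisfies $\mathbb E\mathcal G(w^+)\le256\sqrt\kappa D^3/n$.

*Proof.* Here $\beta=2D/\gamma\le1/16$ and $\gamma\le nD$. Sum (9) over $t<n$ and apply (7) to $w$:
$$\mathbb E\mathcal G(w^+)\le\frac{4\gamma D^2}n+\Big(\frac2n+\frac{14D}\gamma\Big)\mathbb E\mathcal G(w)\le\frac{4\gamma D^2}n+\frac{16D}\gamma\mathbb E\mathcal G(w).$$
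With $\gamma=32\sqrt\kappa D$, each of the two terms is at most $128\sqrt\kappa D^3/n$. $\square$

### C.2 Proof of Theorem 3

Let $J$ be the number of rounds, which is deterministic. We show below that $D_j$ decreases and that $\|w_J\|\le D_J/2$ with probability at least $3/4$.

*The Newton steps.* On this event, Newton's method starts within distance $e:=\min\{\rho,n^{-1/2}\}$ of the solution, and each step at least squares the distance. It therefore needs at most
$$1+\log_2\frac{\ln(N/\varepsilon)}{\ln(1/e)}\tag{10}$$
passes. Since $\ln(N/\rho)\le3\ln(1/e)$, this is at most $\Lambda+3$. This settles the case $J=0$, so assume $J\ge1$.

*Setting II.* The schedule gives $L_{j+1}=2L_j(1-\ln L_j/L_j)$, and $L_0$ is large when $c$ is small. Thus $L_j\ge(3/2)^jL_0$. It follows that $\prod_j(1-\ln L_j/L_j)\ge1/2$, and so $L_j\ge2^{j-1}L_0$.

For $j<J$ we have $L_j<\ln n$. Hence $\gamma=n/L_j^2\ge\max\{1,D_j^2\}\ge D_j$. If $\|w_j\|\le D_j/2$, Lemma 6 gives
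$$\mathbb E\|w_{j+1}\|^2\le2D_j^2e^{-3L_j}+\frac{3L_j^2D_j^4}{4n}\le\frac{L_j^2D_j^4}n=\frac{D_{j+1}^2}{L_j^2}.$$
By Markov's inequality, $\|w_{j+1}\|>D_{j+1}/2$ has conditional probability at most $4/L_j^2$. These probabilities sum to at most $1/4$.

The inner steps of all rounds cost at most $\sum_j11n/L_j=O(n)$ queries. The anchors cost $J$ passes, and $L_{J-1}<\ln n$ gives $J\le2+\log_2(\ln n/L_0)$. Add (10), using $\ln(1/e)\ge\frac12\ln n$ and $L_0\ge\frac12\ln(\sqrt n/\rho)$. The total is $\Lambda+O(1)$ passes.

*Setting I.* Here $M_j=M_0^{(9/8)^j}$, and $M_0$ is large when $c$ is small. For $j<J$ we have $M_j<n^{3/2}\le n^2/1024$. Call round $j$ *successful* if $\mathcal G(w_{j+1})\le D_{j+1}^2/4$, which implies $\|w_{j+1}\|\le D_{j+1}/2$.

We claim that, given success in all earlier rounds,
$$\mathbb E\mathcal G(w_{j+1})\le256\sqrt{M_j}\,D_j^3/n=256D_j^2/\sqrt{M_j}.$$
In round $0$, the preliminary step yields an anchor with $\mathcal G\le2D_0^3$, by (7) and (8). Lemma 7 then applies in turn with $\kappa=n,n^{1/2},\dots$, and gives the claim. For $j\ge1$ we have $\mathcal G(w_j)\le D_j^2/4\le256M_jD_j^3/n$, so Lemma 7 applies with $\kappa=M_j$.

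By Markov's inequality, round $j$ fails with conditional probability at most $1024M_j^{-1/4}$. These probabilities sum to at most $1/4$ when $c$ is small.

Finally, $\ln M_0\ge\frac12\ln(n/\rho)\ge\frac\alpha2\ln n$. So both the number of stages in round $0$ and the number $J$ of rounds are $O(\log_2(2/\alpha))$. Each stage costs at most two passes, and the Newton steps cost at most $\Lambda+3$. $\square$

## D Proofs of the lower bounds

We take $x^0=0$ and draw the instance at random. By averaging, it suffices to consider deterministic algorithms, extended arbitrarily to all sequences of answers. Each lemma compares the true run with a run against a truncated oracle, a standard device for randomized lower bounds (see [12]).

### D.1 Two lemmas

The first construction is a sequence of nested balls. To locate the next ball, one must query almost every component inside the current one.

**Lemma 8.** Let $\varepsilon<\rho\le c\sqrt n$ and $\Lambda'=\log_2\frac{\ln(\sqrt n/\varepsilon)}{\ln(\sqrt n/\rho)}$. Then $T(\rho,\varepsilon)\ge n(\Lambda'-3)$ in Setting II. If $\rho\le1$, the same bound holds with all components $1$-strongly convex.

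*Proof.* Let $k=\lfloor\Lambda'\rfloor-1$. We may assume $k\ge1$.

*The instance.* Let $\chi$ be a smooth radial function, with a fixed profile, that equals $1$ on $\mathbb B(0,1/2)$ and $0$ outside $\mathbb B(0,1)$. Put $h_\sigma(y)=\langle\sigma,y\rangle\chi(y)$. Choose $b\in(0,1]$, independent of $d$, so that the second and third derivatives of $bh_\sigma$ have norm at most $\|\sigma\|/2$.

Draw independent vectors $\sigma_{j,i}\sim\mathcal N(0,I/d)$ for $j\le k$ and $i\le n$, and let $\bar\sigma_j=\frac1n\sum_i\sigma_{j,i}$. Starting from $e_0=\rho$ and $z_0=0$, define
$$e_j=\frac{b\,e_{j-1}^2}{2^{j+3}\sqrt n},\qquad z_j=z_{j-1}+\frac b2e_{j-1}^2\bar\sigma_j,$$
$$f_i(x)=\|x\|^2-b\sum_{j=1}^ke_{j-1}^3\,h_{\sigma_{j,i}}\Big(\frac{x-z_{j-1}}{e_{j-1}}\Big).$$
We call the $j$th summand *level $j$*.

Let $\mathcal E$ be the event that $\|\sigma_{j,i}\|\le2$ and $\|\bar\sigma_j\|\le2/\sqrt n$ for all $i$ and $j$. Its probability tends to $1$ as $d\to\infty$. On $\mathcal E$, both $e_j$ and $\|z_j-z_{j-1}\|$ are at most $e_{j-1}/4$. Hence
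$$\mathbb B(z_j,e_j)\subseteq\mathbb B(z_{j-1},e_{j-1}/2).\tag{11}$$

Level $j$ is affine on $\mathbb B(z_{j-1},e_{j-1}/2)$ and vanishes outside $\mathbb B(z_{j-1},e_{j-1})$. By (11), at any point at most one level has a nonzero second or third derivative. So on $\mathcal E$, each $\nabla^2f_i$ is $1$-Lipschitz, and
$$\nabla^2f_i\succeq(2-\rho)I,\qquad\nabla^2f\succeq(2-\rho/\sqrt n)I.$$
Moreover, $\nabla f(z_k)=2z_k-b\sum_je_{j-1}^2\bar\sigma_j=0$. Thus $x^\star=z_k\in\mathbb B(0,\rho)$, and the instance is admissible.

The numbers $\ell_j=\ln(\sqrt n/e_j)$ satisfy $\ell_j=2\ell_{j-1}+\ln(2^{j+3}/b)$. For small $c$ this gives $\ell_k\le2^{k+1}\ell_0\le\ln(\sqrt n/\varepsilon)$, that is, $e_k\ge\varepsilon$.

*The queries.* Split the queries into $k$ consecutive periods, where period $j$ has length $n_j=\lceil(1-4^{-j})n\rceil$. Suppose that the algorithm makes fewer than $\sum_jn_j$ queries, and count its output as one more query. During period $j$, let the truncated oracle answer using levels $1,\dots,j$ only.

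In the truncated run, a query in period $j$ depends only on the vectors of earlier levels and on at most $n_j-1$ adaptively chosen vectors $\sigma_{j,i}$. Condition on all of these. At least $4^{-j}n$ vectors of level $j$ remain, and they are still independent Gaussians. So $z_j$ is conditionally Gaussian with covariance at least $(4e_j)^2I/d$.

Multiplying the maximal density by the volume of a ball, we find that the query lies in $\mathbb B(z_j,e_j)$ with probability at most
$$\frac{4^{-d}(d/2)^{d/2}}{\Gamma(d/2+1)}\le2^{-d}.$$

Hence, with probability tending to $1$ as $d\to\infty$, the event $\mathcal E$ holds and no query in any period $j$ lies in $\mathbb B(z_j,e_j)$. By (11), the omitted levels then vanish near every query, so the two runs coincide. By (11) again, the output lies outside $\mathbb B(x^\star,e_k)$, and the algorithm fails. Therefore
$$T(\rho,\varepsilon)\ge\sum_jn_j\ge(k-\tfrac13)n\ge n(\Lambda'-3).\qquad\square$$

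For $\rho\gg1$ these components are not convex. In that range we use a cubic chain whose links are spread over the components, as in [2, 11, 14]. We add strong convexity and hide the directions.

**Lemma 9.** Assume (3) in Setting I. Then $T(\rho,\varepsilon)\ge n(\Lambda-2)/4$, even if all components are $1$-strongly convex.

*Proof.* Let $k=\lfloor\Lambda\rfloor-1$. We may assume $k\ge1$.

*The instance.* Take independent uniform unit vectors $v_1,\dots,v_{k+1}$ in mutually orthogonal copies of $\mathbb R^d$, and independent uniform indices $i_1,\dots,i_k$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(t)=\tfrac18\max\{0,\min\{t,2\rho-t\}\}.$$
With $a_j=v_j-v_{j+1}$, $s(x)=\sqrt{1+\|x\|^2}$ and $t_j(x)=\langle a_j,x\rangle-\eta s(x)$, put
$$f_i(x)=\|x\|^2-\rho\langle v_1,x\rangle+\sum_{j:\,i_j=i}\psi(t_j(x)).$$

The functions $\psi'$, $\psi''$, $\nabla s$ and $\nabla^2s$ are bounded and Lipschitz. Hence the Hessian of link $j$ is $\psi''(t_j(x))a_ja_j^\top+\eta E_j(x)$, where $E_j$ is bounded and Lipschitz uniformly in $d$ and $\eta\le1$.

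Since $\|\sum_ja_ja_j^\top\|\le4$, the leading terms sum to a positive semidefinite matrix with Lipschitz constant at most $(\sqrt2+\eta)/2$. So for small $\eta>0$, chosen independently of $d$, each $f_i$ is $1$-strongly convex and has a $1$-Lipschitz Hessian.

*The minimizer.* First let $\eta=0$. The minimizer has the form $\sum_jy_jv_j$. Put $u_0=\rho$, $u_{k+1}=0$, and $u_j=\psi'(y_j-y_{j+1})/n\ge0$ for $1\le j\le k$. The optimality conditions read $2y_j=u_{j-1}-u_j$.

If $y_j<y_{j+1}$, then $u_j=0$, and so $y_j\ge0\ge y_{j+1}$, a contradiction. Hence $y_1\ge\dots\ge y_{k+1}=u_k/2\ge0$. Also $\sum_jy_j=\rho/2$ and $u_j\le\rho\le n$.

It follows that $y_j-y_{j+1}=4\sqrt{nu_j}$. Since $2y_{j+1}\le u_j$,
$$u_{j-1}=2y_j+u_j\le8\sqrt{nu_j}+2u_j\le10\sqrt{nu_j}.$$
For $\rho\le n/100$, iterating this inequality gives
$$y_{k+1}\ge50n\Big(\frac\rho{100n}\Big)^{2^k}\ge50n\Big(\frac\rho n\Big)^{2^{k+1}}\ge50\varepsilon.$$

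For $\eta>0$, strong convexity shows that the minimizer moves by $O(\eta)$, uniformly in $d$. Fix $\eta$ so small that $\|x^\star\|\le\rho$ and every $x\in\mathbb B(x^\star,\varepsilon)$ satisfies
$$\langle v_{k+1},x\rangle\ge\tfrac\eta2s(x).\tag{12}$$

*The queries.* The truncated oracle keeps a counter $\ell$, initially $1$. It answers using only the links $j\le\ell$, and it increases $\ell$ by one after a query to component $i_\ell$.

A point $x$ proposed while the counter equals $\ell$, whether a query or the output, does not depend on $v_j$ for $j>\ell$. By Chebyshev's inequality, each of the bounds
$$|\langle v_j,x\rangle|<\tfrac\eta2s(x),\qquad j>\ell,$$
fails with probability at most $4/(\eta^2d)$. So all of them hold with probability tending to $1$ as $d\to\infty$. In that case the omitted links vanish near every query, and the two runs coincide. By (12), the output is then wrong unless the counter has reached $k+1$.

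When the counter reaches $\ell\le k$, the index $i_\ell$ is uniform and independent of the past. The answers do not depend on $i_\ell$ until that component is queried. So, with conditional probability at least $1/2$, leaving this value of the counter takes more than $n/2$ queries.

By comparison with a binomial variable, with probability at least $1/2$ it takes more than $kn/4$ queries to reach $k+1$. For large $d$, an algorithm with at most $kn/4$ queries therefore succeeds with probability below $3/4$. $\square$

### D.2 Proof of Theorem 4

We first show that $T(\rho,\varepsilon)\ge n/4$. Let $d=1$ and $f_i(x)=x^2/2$, and add the term $\pm n\rho x$, with a random sign, to one random component. Then $x^\star=\mp\rho$. An algorithm with at most $n/4$ queries finds this component with probability at most $1/4$. Otherwise its output is independent of the sign. Its success probability is thus at most $5/8$.

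The bound $n(\Lambda-3)$ in Setting II is Lemma 8.

In Setting I, Lemma 9 and the bound $n/4$ give
$$T(\rho,\varepsilon)\ge\frac n4\max\{1,\Lambda-2\}\ge\frac{n(1+\Lambda)}{16}.$$

For the remaining bound, apply Lemma 8 with radius $\rho'=\min\{\rho,1\}$. We have $\ln(\sqrt n/\varepsilon)\ge\frac12\ln(n/\varepsilon)$ and $\ln(\sqrt n/\rho')\le\frac1\alpha\ln(n/\rho)$. Hence $\Lambda'\ge\Lambda-\log_2(2/\alpha)$, and
$$T(\rho,\varepsilon)\ge T(\rho',\varepsilon)\ge n\Big(\Lambda-3-\log_2\frac2\alpha\Big).\qquad\square$$
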